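# Bayesian two-step estimation in polynomial differential equation models under sublogarithmic sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step methods estimate the parameter $\theta$ of an ordinary differential equation (ODE) without solving the equation or knowing the initial value. Their theory assumes densely sampled curves. We ask how dense the sampling must be when $N$ trajectories with unknown initial values, or one trajectory of length $N$, are observed $m$ times per unit of time. Put $n=Nm$. We treat correctly specified, fully observed systems that are linear in $\theta$ and polynomial of degree $\nu\ge2$ in the state. We assume bounded trajectories, equally spaced times, Gaussian errors and a nonsingularity condition. We construct a two-step posterior that satisfies the Bernstein–von Mises theorem at the rate $n^{-1/2}$, uniformly in the initial values, as soon as $m\ge C(\log n)^{(\nu-1)/(\nu+1)}$. No stability or ergodicity is needed. If $m$ is of larger order, a version of this posterior attains the information bound of the model with $N$ free initial values. For quadratic systems the exponent is $1/3$, and it cannot be lowered for this class. We exhibit a quadratic system in which no estimator is uniformly $\sqrt n$-consistent on any parameter interval when $2\le m\le c(\log n)^{1/3}(\log\log n)^{-2/3}$.

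## 1 Introduction

Consider curves $f_1,\dots,f_N$ in $\mathbb R^d$ that obey a common system of ordinary differential equations (ODEs),
$$
f_i'(t)=F(f_i(t),\theta),\qquad t\in[0,1],\quad \theta\in\Theta\subset\mathbb R^p. \tag{1.1}
$$
Each curve is recorded with noise at $m$ time points, and its initial value is unknown. The curves may belong to different subjects, as in pharmacokinetics. They may also be successive stretches of one long trajectory, as in ecology. Many standard models have a right hand side that is linear in $\theta$ and quadratic in the state. One is the Lotka–Volterra system,
$$
F(x,\theta)=(\theta_1x_1-\theta_2x_1x_2,\ -\theta_3x_2+\theta_4x_1x_2)^T. \tag{1.2}
$$
Another is the Lorenz system, whose solutions may be chaotic:
$$
F(x,\theta)=(\theta_1(x_2-x_1),\ \theta_2x_1-x_2-x_1x_3,\ x_1x_2-\theta_3x_3)^T. \tag{1.3}
$$

Varah (1982) proposed to smooth the data first and then to choose $\theta$ so that the smoothed curve nearly satisfies (1.1). Brunel (2008) and Gugushvili and Klaassen (2012) proved $\sqrt n$-consistency for such estimators. Brunel, Clairon and d'Alché-Buc (2014) based the second step on orthogonality conditions. Bhaumik and Ghosal (2015) applied the second step to posterior draws of the curve and obtained a Bernstein–von Mises theorem. They later reached efficiency with the help of a numerical solver (Bhaumik and Ghosal, 2017). These results concern one curve on a fixed interval, which the design fills as the sample grows.

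Often, however, a study grows by adding subjects or by running longer, while the sampling rate changes little. Smoothing errors then do not average out. Neither does the bias caused by passing noise through a nonlinear $F$, which was examined by Messenger and Bortz (2022) and Kuang and Lin (2025). Least squares faces a related difficulty, because the initial values are incidental parameters in the sense of Neyman and Scott (1948). General bias corrections for that problem were developed by Waterman and Lindsay (1996) and Hahn and Newey (2004). Bonhomme, Jochmans and Weidner (2026) obtained valid inference when $N=o(m^q)$ for any fixed $q$, a condition that still makes $m$ grow like a power of $N$. For one long noisy trajectory, McGoff, Mukherjee, Nobel and Pillai (2015) proved consistency of maximum likelihood under ergodic-theoretic assumptions.

In this paper we show that far sparser sampling is enough, and for quadratic systems we identify the critical exponent. We work with Gaussian errors, equally spaced observations of all components, and bounded trajectories that satisfy (1.1) and a nonsingularity condition. With $n=Nm$, the results for quadratic systems that are linear in $\theta$ are as follows.

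- If $m\ge C(\log n)^{1/3}$, a corrected two-step posterior satisfies the Bernstein–von Mises theorem at the rate $n^{-1/2}$, uniformly in the initial values. This covers a single chaotic trajectory.
- If $m\gg(\log n)^{1/3}$, the posterior can be made efficient in the model with $N$ free initial values.
- There is a quadratic system for which no method is uniformly $\sqrt n$-consistent when $2\le m\le c(\log n)^{1/3}(\log\log n)^{-2/3}$.

For degree $\nu$, the first two statements hold with exponent $(\nu-1)/(\nu+1)$.

The exponent arises from a balance. The ODE converts each value of a curve into $K$ Taylor coefficients, and interpolating all of them has error $e^{-cKm}$. In a quadratic system the $K$th coefficient is a polynomial of degree $K+1$ and enters with weight $m^{-K}$. Estimating this term without bias has a standard deviation of about $(C\sqrt K/m)^K$. We can therefore afford $K\asymp m^2$, which leaves a bias of $e^{-cm^3}$. For the lower bound, we continue the mean of an arbitrary test statistic around the complex-time singularities of the solution. This shows that a much smaller bias is incompatible with sensitivity to $\theta$.

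Several ingredients are classical. Derivatives were used to lower sampling rates by Linden and Abramson (1960). Derivatives computed from an ODE underlie multiderivative integrators (Hairer, Nørsett and Wanner, 1993) and the constrained smoother of Ding and Wu (2014). Our noise correction is the corrected score of Stefanski (1989) and Nakamura (1990), analyzed through the isometry of Bargmann (1961). The lower bound begins with a convex duality step in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Section 2 sets up the model and the posterior. Section 3 states the main results, and Section 4 treats an unknown error variance. Section 5 checks the nonsingularity condition in examples. The theorems are proved in Section 6, using lemmas from Section 7.

## 2 Notations, model assumption and prior specification

We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the associated operator norm. For a random $Z$, put $\|Z\|_q=(\mathrm E\|Z\|^q)^{1/q}$. The superscript $T$ denotes transposition without conjugation, and $\mathrm i=\sqrt{-1}$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\lesssim b$ means $a\le Cb$. The total variation distance is $\|P-Q\|_{TV}=\sup_B|P(B)-Q(B)|$. Limits are taken along a sequence of designs $(N,m)$ with $n=Nm\to\infty$.

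**The model.** Let $\Theta$ be compact, and let $\Theta^+$ be a closed ball containing $\Theta$ in its interior. Assume that
$$
F(x,\theta)=F_0(x)+\Phi(x)\theta,
$$
where the entries of $F_0$ and of the $d\times p$ matrix $\Phi$ are known polynomials of degree at most $\nu$, with $\nu\ge2$. We observe
$$
Y_{ij}=f_i(t_j)+\varepsilon_{ij},\qquad t_j=\frac{2j-1}{2m},\qquad i\le N,\ j\le m, \tag{2.1}
$$
where the $\varepsilon_{ij}$ are independent $N_d(0,\sigma^2I_d)$. For a known $R\ge1$, assume that
$$
\theta_0\in\Theta,\qquad f_i'=F(f_i,\theta_0),\qquad \sup_{t\in[0,1]}\|f_i(t)\|\le R,\qquad R^{-1}\le\sigma\le R. \tag{2.2}
$$
The curves are nonrandom, and no relation among them is assumed. Until Section 4, $\sigma$ is known.

A *test function* is a $d\times p$ matrix $\Lambda(t,x)$ that is polynomial in $x$, with $C^\infty$ coefficients vanishing for $t\notin[a,1-a]$, where $0<a\le1/4$. It defines the estimating function
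$$
\mathcal G(g,\eta)=\int_0^1\Lambda(t,g(t))^T\{g'(t)-F(g(t),\eta)\}\,dt. \tag{2.3}
$$
For $\Lambda(t,x)=w(t)\Phi(x)$, the equation $\mathcal G(g,\eta)=0$ is the normal equation of the criterion $\int\|g'-F(g,\eta)\|^2w$ used by Bhaumik and Ghosal (2015).

Fix a test function. Put $\lambda_i(t)=\Lambda(t,f_i(t))$ and $A_i=-\lambda_i'-D_xF(f_i,\theta_0)^T\lambda_i$, and define
$$
J_n=\frac1N\sum_{i=1}^N\int_0^1\lambda_i^T\Phi(f_i),\qquad
B_n=\frac1N\sum_{i=1}^N\int_0^1A_i^TA_i,\qquad
\Sigma_n=J_n^{-1}B_n(J_n^{-1})^T.
$$
For a fixed $R_1$, let $\mathcal P_n$ consist of all $(\theta_0,\sigma,f_1,\dots,f_N)$ that satisfy (2.2) and
$$
J_n\text{ is nonsingular},\qquad\|J_n^{-1}\|\le R_1. \tag{2.4}
$$

**Reconstruction of a curve.** Define polynomials $T_l$ by
$$
T_0(x,\eta)=x,\qquad (l+1)T_{l+1}(x,\eta)=D_xT_l(x,\eta)F(x,\eta).
$$
A solution $f$ with parameter $\eta$ satisfies $f^{(l)}(t)/l!=T_l(f(t),\eta)$. By Lemma 2 there is $\rho_0>0$ such that, for $\theta\in\Theta$, a solution starting in the ball of radius $R$ is holomorphic for complex times $|t|\le\rho_0$ and has norm at most $2R+1$ there. Fix $0<\rho\le\min(a/2,\rho_0/4)$ and set
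$$
r=\lfloor\rho m\rfloor,\qquad K=\Big\lceil\frac{2\log_2n}{\rho m}\Big\rceil,\qquad h=m^{-1/5}. \tag{2.5}
$$

For $|k|\le r$ and $0\le l<K$, let $\beta_{kl}$ be the Hermite polynomial of degree less than $K(2r+1)$ determined by the interpolation conditions
$$
\beta_{kl}^{(l')}(k')/l'!=1\{(k',l')=(k,l)\},\qquad |k'|\le r,\ 0\le l'<K.
$$
Put $\beta_l(u-k)=\beta_{kl}(u)$ for $u\in[-1/2,1/2)$ and $|k|\le r$, and put $\beta_l=0$ elsewhere. Away from the ends of $[0,1]$,
$$
Hg(t)=\sum_{j=1}^m\sum_{l<K}m^{-l}\beta_l(m(t-t_j))\frac{g^{(l)}(t_j)}{l!}
$$
is the Hermite interpolant of $g$ at the $2r+1$ design points nearest to $t$.

Let $\kappa$ be a smooth even probability density supported on $[-1,1]$. Put $\kappa_h(s)=\kappa(s/h)/h$ and $L_h(s)=1\{s\ge0\}-\int_{-\infty}^s\kappa_h$. Integration by parts gives $g=\kappa_h*g+L_h*g'$. We replace $g$ and $g'$ in this identity by their interpolants, and take the derivatives from the ODE. For an array $x=(x_1,\dots,x_m)$ of points in $\mathbb C^d$ and $t\in[a,1-a]$, this gives
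$$
v(t;x,\eta)=\sum_{j=1}^m\sum_{l<K}m^{-l}\big\{\kappa_{jl}(t)T_l(x_j,\eta)+(l+1)L_{jl}(t)T_{l+1}(x_j,\eta)\big\}, \tag{2.6}
$$
where
$$
\kappa_{jl}(t)=\int\kappa_h(t-s)\beta_l(m(s-t_j))\,ds,\qquad
L_{jl}(t)=\int L_h(t-s)\beta_l(m(s-t_j))\,ds.
$$
We also use the ordinary smoother $\bar x(t)=\sum_jx_j\int_{(j-1)/m}^{j/m}\kappa_h(t-s)\,ds$. Our discrete version of (2.3) is the polynomial
$$
G(x,\eta)=\int_a^{1-a}\Lambda(t,\bar x(t))^T\{v'(t;x,\eta)-F(v(t;x,\eta),\eta)\}\,dt. \tag{2.7}
$$

**The prior and the induced posterior.** For a polynomial $P$ in $x$, let
$$
P_s=\sum_{k\ge0}\frac{(-s/2)^k}{k!}\Delta_x^kP,
$$
where $\Delta_x$ is the Laplacian. This finite sum removes the bias caused by Gaussian noise of variance $s$. For arrays $x^1,\dots,x^N$, let $\psi_s(x^1,\dots,x^N)$ be a measurable minimizer of $\|\sum_iG_s(x^i,\eta)\|$ over $\eta\in\Theta^+$.

In the first step we ignore the ODE and give the unknown means $X_{ij}$ of the observations a flat prior. Their posterior distributions are independent $N_d(Y_{ij},\sigma^2I_d)$. In the second step we put
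$$
\theta=\psi_{2\sigma^2}(X),\qquad\hat\theta=\psi_{\sigma^2}(Y). \tag{2.8}
$$
The variance $2\sigma^2$ appears because a posterior draw carries both observational and posterior noise. We denote the conditional law of $\theta$ by $\Pi(\cdot\mid Y)$. It is an immersion posterior in the terminology of Wang and Ghosal (2023).

## 3 Main results

The symbol $o_P$ refers to the joint law of the data and the posterior draw. Every limit in Theorems 1, 2, 3 and 5 is uniform over $\mathcal P_n$. We begin with a linear representation.

**Theorem 1.** *There is a constant $C_0$, depending only on the fixed quantities in Section 2, such that if*
$$
m\ge C_0(\log n)^{(\nu-1)/(\nu+1)}, \tag{3.1}
$$
*then*
$$
\sqrt n(\theta-\theta_0)=J_n^{-1}\frac1{\sqrt n}\sum_{i,j}A_i(t_j)^T\{X_{ij}-f_i(t_j)\}+o_P(1). \tag{3.2}
$$
*The same relation holds with $(\hat\theta,Y)$ in place of $(\theta,X)$.*

**Theorem 2.** *Under (3.1), the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity, and*
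$$
\big\|\Pi(\sqrt n(\theta-\hat\theta)\in\cdot\mid Y)-N_p(0,\sigma^2\Sigma_n)\big\|_{TV}=o_P(1), \tag{3.3}
$$
$$
\sigma^{-1}\Sigma_n^{-1/2}\sqrt n(\hat\theta-\theta_0)\rightsquigarrow N_p(0,I_p). \tag{3.4}
$$
*Equal tailed credible intervals for the components of $\theta$ therefore have asymptotically exact coverage.*

**Remark 1.** For $N=1$ and $\Lambda=w\Phi$, the influence function $J_n^{-1}A_1^T$ is that of Bhaumik and Ghosal (2015) in the correctly specified case. After correction, their form of the limit persists for quadratic systems until $N$ is as large as $\exp(cm^3)$.

**Remark 2.** For one trajectory $f$ on $[0,N]$, take $f_i(t)=f(i-1+t)$. The theorems then require only boundedness and (2.4). For a quadratic system, a sampling interval of order $(\log N)^{-1/3}$ is sufficient, whatever the Lyapunov exponents are.

**Remark 3.** For a fixed model and test function, the integrand in (2.7) has bounded degree in sums over $j$ of polynomials in $(x_j,\eta)$ of degree $O(K)$. Hence $G$ and $G_s$ have $(mK)^{O(1)}$ monomials. No initial value is estimated and no ODE solver is called.

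We next consider efficiency. Let $M_i(t)$ and $\dot f_i(t)$ be the derivatives of $f_i(t)$ with respect to the initial value and the parameter. Put
$$
S_i=\dot f_i-M_i\Big(\int_0^1M_i^TM_i\Big)^{-1}\int_0^1M_i^T\dot f_i,\qquad
\mathcal I_n=\frac1N\sum_{i=1}^N\int_0^1S_i^TS_i.
$$
In the parametric model with unknowns $\theta,f_1(0),\dots,f_N(0)$, the Fisher information for $\theta$ after eliminating the initial values is $n\sigma^{-2}\{\mathcal I_n+O(1/m)\}$.

**Theorem 3.** *Suppose that $m/(\log n)^{(\nu-1)/(\nu+1)}\to\infty$. Then there is a sequence of test functions, depending on the data through a preliminary estimator, for which (3.3) and (3.4) hold with $\mathcal I_n^{-1}$ in place of $\Sigma_n$.*

The class $\mathcal P_n$ is still defined by the original test function. The bound refers to free initial values. Knowing that the curves join into one trajectory can supply further information.

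The next theorem shows that the exponent $1/3$ is a feature of the estimation problem. Consider the quadratic system
$$
F(x,\theta)=(-x_1^2,\ -\theta x_1x_2)^T,\qquad\theta\in\Theta=[0,1], \tag{3.5}
$$
and its solutions
$$
f_{\theta,z}(t)=\big((z+t)^{-1},\ (z+t)^{-\theta}\big)^T,\qquad z\in[1,2].
$$
If $\Lambda=w\Phi$ with $w\ge0$ and $w\not\equiv0$, any collection of these curves has $J_n\ge\int w/81$. Theorems 1 to 3 therefore apply to them with $\nu=2$.

**Theorem 4.** *Let $\sigma>0$ be known and let $I\subset[0,1]$ be an interval of positive length. There is $c=c(I,\sigma)>0$ such that, whenever*
$$
m\ge2,\qquad m^3\log^2m\le c\log N, \tag{3.6}
$$
*every estimator $\check\theta$ based on (2.1), with $f_i=f_{\theta,z_i}$, satisfies*
$$
\sup_{\theta\in I}\ \sup_{z_1,\dots,z_N\in[1,2]}P\big(|\check\theta-\theta|\ge N^{-1/2+c/m^2}\big)\ge\frac14.
$$

**Remark 4.** For small $c'$ and large $n$, condition (3.6) holds when $2\le m\le c'(\log n)^{1/3}(\log\log n)^{-2/3}$. The lower bound then exceeds $n^{-1/2}\exp\{(\log n)^{1/3}\}$. In this model the transition from efficient inference to the loss of the parametric rate thus occurs at $m=(\log n)^{1/3+o(1)}$. The lower bound also applies to any model containing (3.5), with these initial values, as a submodel.

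**Remark 5.** Theorem 4 is a minimax statement, and it does not assert that every quadratic system needs this many observations. We do not close the gap of $(\log\log n)^{2/3}$, and we do not claim that the exponent in (3.1) is optimal for $\nu\ge3$.

## 4 Extension

The correction in (2.8) involves $\sigma$. The first step has one parameter per observation and gives no estimate of it, so we use the residuals from (2.6). Let $\mathcal J=\{j:t_j\in[a,1-a]\}$ and
$$
Q(x,\eta)=\frac1{d|\mathcal J|}\sum_{j\in\mathcal J}\{x_j-v(t_j;x,\eta)\}^T\{x_j-v(t_j;x,\eta)\}.
$$
Write $Y_i=(Y_{i1},\dots,Y_{im})$ and $\mathcal T=[1/(2R),2R]$. Let $\hat\sigma$ be the second component of a measurable minimizer of
$$
\Big\|\sum_iG_{\tau^2}(Y_i,\eta)\Big\|+\Big|\sum_iQ_{\tau^2}(Y_i,\eta)\Big|,\qquad(\eta,\tau)\in\Theta^+\times\mathcal T.
$$

**Theorem 5.** *Under (3.1), $\hat\sigma-\sigma=O_P(n^{-1/2})$. Theorems 1 to 3 remain valid, under their respective conditions, when $\hat\sigma$ replaces $\sigma$ in the posterior of $X$ and in (2.8).*

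## 5 Examples

Take $\Lambda=w\Phi$ with $w\ge0$ and $w\not\equiv0$. Let $\mathcal S$ be the compact set of pairs $(\theta,f(0))$ allowed by (2.2). Solutions are analytic, so $\int w\|\Phi(f)u\|^2$ vanishes only if $\Phi(f)u\equiv0$. Call a pair *degenerate* if this happens for some $u\ne0$. By continuity, (2.4) holds for some $R_1$ whenever a fixed positive fraction of the pairs $(\theta_0,f_i(0))$ lies in a fixed compact set of nondegenerate pairs.

*Case 1: the Lotka–Volterra system.* Let the parameters and populations in (1.2) be positive. Degeneracy forces one population to be constant, and the equations then force the other to be constant too. Only the equilibrium is degenerate.

*Case 2: the Lorenz system.* Let the parameters in (1.3) be positive. Here $\Phi(x)=\mathrm{diag}(x_2-x_1,x_1,-x_3)$. If one diagonal entry vanishes along a solution, the equations and analyticity show that the solution is an equilibrium or lies on the $x_3$-axis. Theorem 2 therefore covers every bounded trajectory that, at a fixed positive fraction of the integer times, is at least a fixed distance from the equilibria and from that axis.

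## 6 Proofs

We argue along an arbitrary sequence of elements of $\mathcal P_n$, which gives uniformity. To prepare for Theorem 5, the proofs of Theorems 1 to 3 allow $\sigma$ to be replaced by any $\mathcal T$-valued statistic $\hat\sigma=\sigma+O_P(n^{-1/2})$. Thus $X_{ij}=Y_{ij}+\hat\sigma\xi_{ij}$, where the $\xi_{ij}$ are independent standard normal vectors, independent of $Y$. By (2.2), the derivatives of $f_i$ and $A_i$ of any fixed order are uniformly bounded.

*Proof of Theorem 1.* For complex $(\eta,\tau,b)\in\mathbb C^p\times\mathbb C\times\mathbb C^p$, define
$$
U(\eta,\tau)=\frac1N\sum_iG_{\tau^2}(Y_i,\eta),\qquad
U^*(\eta,\tau,b)=\frac1N\sum_iG_{2\tau^2}\big((Y_{ij}+\tau\xi_{ij}+A_i(t_j)b)_{j\le m},\eta\big).
$$
The shift $b$ will be used in the proof of Theorem 2. Put $u_n(\eta,b)=N^{-1}\sum_i\mathcal G(f_i+A_ib,\eta)$. This is a polynomial with bounded degree and coefficients. Substitution and integration by parts give
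$$
u_n(\eta,0)=J_n(\theta_0-\eta),\qquad D_bu_n(\theta_0,0)=B_n.
$$

By Lemma 3, the $i$th summand of $U^*$ is the expectation of $G$ over an additional standard normal array $\xi'$, evaluated at the points
$$
f_i(t_j)+A_i(t_j)b+\{\varepsilon_{ij}+\tau\xi_{ij}+\mathrm i\sqrt2\,\tau\xi'_j\}.
$$
Fix a complex polydisc whose interior contains $\mathcal K=\Theta^+\times\mathcal T\times\{b\in\mathbb R^p:\|b\|\le1\}$. Jensen's inequality and Lemma 4(a) give $\|U^*-u_n\|_2\lesssim m^{-1/5}\log m$ at every point of its closure. This application fixes the constant $V$ of that lemma, and hence $C_0$. The same argument applies to $U$.

Cauchy's formula bounds the $C^1(\mathcal K)$ norm of a polynomial by a constant times its mean absolute value on the distinguished boundary of the polydisc. Taking expectations, we obtain
$$
\|U^*-u_n\|_{C^1(\mathcal K)}+\|U-u_n(\cdot,0)\|_{C^1(\Theta^+\times\mathcal T)}=o_P(1). \tag{6.1}
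$$

Next consider the true parameter. Apply Lemma 3, with $s=2\sigma^2$, to the polynomial
$$
y\mapsto G(y,\theta_0)-\frac1m\sum_jA_i(t_j)^T\{y_j-f_i(t_j)\}.
$$
By Lemma 4(b), its corrected value at $Y_i+\sigma\xi_i$ has mean $O(n^{-2})$ and second moment $O(m^{-6/5}\log^2m)$. These values are independent over $i$, and the correction leaves affine functions unchanged. Therefore
$$
\Big\|\sqrt n\,U^*(\theta_0,\sigma,0)-\frac1{\sqrt n}\sum_{i,j}A_i(t_j)^T(\varepsilon_{ij}+\sigma\xi_{ij})\Big\|_2\lesssim m^{-1/10}\log m. \tag{6.2}
$$
Taking $s=\sigma^2$ gives the same bound for $U(\theta_0,\sigma)$, with the $\xi_{ij}$ omitted.

By (6.1) and (2.4), the map $\eta\mapsto\eta+J_n^{-1}U^*(\eta,\tau,b)$ differs from the constant $\theta_0$ by $o_P(1)$ in $C^1(\Theta^+)$. This is uniform over $\tau\in\mathcal T$ and real $\|b\|\le n^{-1/4}$. With probability tending to one, all these maps are contractions of $\Theta^+$ into its interior. Then $U^*(\cdot,\tau,b)$ has a unique zero $\vartheta(\tau,b)$ in $\Theta^+$. The implicit function theorem gives, uniformly in the same range,
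$$
\vartheta-\theta_0=o_P(1),\qquad\partial_\tau\vartheta=o_P(1),\qquad D_b\vartheta=J_n^{-1}B_n+o_P(1). \tag{6.3}
$$

Integrating $D_\eta U^*$ along the segment from $\theta_0$ to $\vartheta(\sigma,0)$ yields
$$
\vartheta(\sigma,0)-\theta_0=\{J_n^{-1}+o_P(1)\}U^*(\theta_0,\sigma,0).
$$
By (6.3), $\theta=\vartheta(\hat\sigma,0)=\vartheta(\sigma,0)+o_P(n^{-1/2})$. Together with (6.2), this proves (3.2). The argument for $\hat\theta$ uses $U$ in place of $U^*$. ∎

*Proof of Theorem 2.* The function $S_i$ satisfies $S_i'=D_xF(f_i,\theta_0)S_i+\Phi(f_i)$. Integration by parts gives
$$
J_n=\frac1N\sum_i\int_0^1A_i^TS_i. \tag{6.4}
$$
The Cauchy–Schwarz inequality yields $\|J_n^Tu\|^2\lesssim u^TB_nu$ and $\|J_nu\|^2\lesssim u^T\mathcal I_nu$. Thus the eigenvalues of $B_n$, $\Sigma_n$ and $\mathcal I_n$ are bounded away from zero and infinity.

Let $\mathbb A$ be the $nd\times p$ matrix obtained by stacking the $A_i(t_j)$. Then $\tilde B_n=\mathbb A^T\mathbb A/n=B_n+O(1/m)$. The errors are Gaussian, so Theorem 1 implies (3.4).

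Total variation convergence needs a further argument. Write
$$
\xi=\xi^\perp+\mathbb AZ/\sqrt n,\qquad Z=\tilde B_n^{-1}\mathbb A^T\xi/\sqrt n.
$$
The vector $Z$ is $N_p(0,\tilde B_n^{-1})$ and is independent of $(Y,\xi^\perp)$. Let $\Psi_n(z)$ be the value of $\sqrt n(\theta-\hat\theta)$ when $\xi$ is replaced by $\xi^\perp+\mathbb Az/\sqrt n$. The function $\Psi_n$ depends only on $(Y,\xi^\perp)$.

This replacement corresponds to $b=\hat\sigma(z-Z)/\sqrt n$. Put $W_n=\sigma J_n^{-1}B_n$. By (6.3), $D\Psi_n=W_n+o_P(1)$ uniformly on each fixed ball. By Theorem 1, $\Psi_n(Z)=W_nZ+o_P(1)$. Since $Z=O_P(1)$, the map $W_n^{-1}\Psi_n$ converges in probability to the identity, in the $C^1$ norm on each fixed ball.

A map sufficiently close to the identity in this norm is injective on the ball, has Jacobian close to one, and has an image containing a slightly smaller ball. Apply the change of variables formula to the Gaussian density of $Z$, and then let the radius increase. It follows that the law of $\Psi_n(Z)$ given $(Y,\xi^\perp)$ is within $o_P(1)$ of the law of $W_nZ$ in total variation. The latter is centered normal with covariance $\sigma^2\Sigma_n+o(1)$. Averaging over $\xi^\perp$ proves (3.3).

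By (3.3), the posterior quantiles of each component of $\sqrt n(\theta-\hat\theta)$ differ from the corresponding normal quantiles by $o_P(1)$. Coverage now follows from (3.4). ∎

*Proof of Theorem 3.* For a solution $f$ with $(\theta,f(0))\in\mathcal S$, define $M$ and $S$ as in Section 3, and put
$$
\lambda^*(t)=-(M(t)^{-1})^T\int_0^tM^TS.
$$
Then $-(\lambda^*)'-D_xF(f,\theta)^T\lambda^*=S$. Since $\int_0^1M^TS=0$, we also have $\lambda^*(0)=\lambda^*(1)=0$.

The map $(t,f(0),\theta)\mapsto(t,f(t),\theta)$ is a diffeomorphism of the domain of the flow onto its image. Hence $\lambda^*(t)=\Lambda^*(t,f(t),\theta)$, where $\Lambda^*$ is smooth near the relevant compact set.

Multiply $\Lambda^*$ by a smooth cutoff in $t$ that vanishes within distance $\delta$ of the endpoints, equals one beyond distance $2\delta$, and has derivative $O(1/\delta)$. Because $\lambda^*$ vanishes at the endpoints, this changes $\lambda^*$ and its derivative by $O(\sqrt\delta)$ in $L^2[0,1]$. With $\delta$ fixed, approximate $\Lambda^*$ in $C^1$ by a polynomial. In this way we obtain test functions $\Lambda_k(t,x,\theta)$, polynomial also in $\theta$, whose associated functions $A^{(k)}$ satisfy
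$$
\sup_{\mathcal S}\|A^{(k)}-S\|_{L^2[0,1]}\le1/k.
$$
By (6.4), both $J_n$ and $B_n$ for $\Lambda_k(\cdot,\cdot,\theta_0)$ equal $\mathcal I_n+O(1/k)$. For large $k$, the corresponding $\Sigma_n$ is therefore $\mathcal I_n^{-1}+O(1/k)$.

Let $\tilde\theta$ be the estimator obtained from the original test function. Fix a large $k$ and use $\Lambda_k(\cdot,\cdot,\tilde\theta)$, with its own $a$ and $\rho$. Condition (3.1) eventually holds for the resulting constant $C_0$.

The difference $\Lambda_k(\cdot,\cdot,\tilde\theta)-\Lambda_k(\cdot,\cdot,\theta_0)$ is a combination of finitely many fixed test functions with $o_P(1)$ coefficients. The polynomial $G$ is linear in the test function. The proofs of (6.1) and (6.2) do not use (2.4), and that of (6.1) allows any uniformly smooth shift directions. Consequently (6.1) and (6.2), the latter with an $o_P(1)$ remainder, hold with the limiting quantities of $\Lambda_k(\cdot,\cdot,\theta_0)$. Since $\tilde\theta$ depends only on $Y$, the rest of the two preceding proofs is unchanged.

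Let $d_{n,k}$ be the supremum over $\mathcal P_n$ of the expected distance in (3.3) plus the Prokhorov distance in (3.4), both with $\mathcal I_n^{-1}$ in place of $\Sigma_n$. We have shown that $\lim_k\limsup_nd_{n,k}=0$. Hence $d_{n,k_n}\to0$ for a deterministic sequence $k_n$ increasing sufficiently slowly. ∎

*Proof of Theorem 4.* Write $x(\theta,z)=(f_{\theta,z}(t_j))_{j\le m}\in\mathbb R^{2m}$, and let $\phi$ be the $N_{2m}(0,\sigma^2I_{2m})$ density. For a probability measure $\pi$ on $[1,2]$, put
$$
p_{\theta,\pi}(y)=\int\phi(y-x(\theta,z))\,d\pi(z).
$$
Set $\ell=(\log N)/8$. For the moment, let $\theta_1$ and $\theta_2=\theta_1+\epsilon$ be any points of $(0,1)$ with $0<\epsilon\le e^{-2\ell}$. Let $p_2$ be the mixture at $\theta_2$ with uniform $\pi$, and define
$$
\varrho=\inf_\pi\|p_{\theta_1,\pi}/p_2-1\|_{L^2(p_2)}.
$$
For $x\in\mathbb C^{2m}$, convexity of $u\mapsto1/u$ and a Gaussian integral give
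$$
\int\frac{|\phi(y-x)|^2}{p_2(y)}\,dy\le\int_1^2\exp\{\|x-x(\theta_2,z)\|^2/\sigma^2\}\,dz. \tag{6.5}
$$
In particular, the functions $p_{\theta_1,\pi}/p_2-1$ form a convex subset of $L^2(p_2)$.

Suppose that $\varrho>0$. Let $\varrho g$ be the element of least norm in the closure of this convex set. Then $\int gp_2=0$ and $\int g^2p_2=1$, and $\int gp_{\theta_1,\pi}\ge\varrho$ for every $\pi$. Put
$$
\Gamma(x)=\int g(y)\phi(y-x)\,dy,\qquad\gamma(\theta,z)=\Gamma(x(\theta,z)).
$$
By (6.5), $\Gamma$ is entire and $\log|\Gamma(x)|\le(\|x\|^2+2m)/\sigma^2$. Taking point masses for $\pi$, we find
$$
\gamma(\theta_1,z)\ge\varrho\quad(1\le z\le2),\qquad\int_1^2\gamma(\theta_2,z)\,dz=0.
$$
Cauchy's estimates bound $\gamma$ and its first two derivatives by $e^{Cm}$ on $[0,1]\times[1,2]$. Taylor's formula then gives
$$
\varrho\le\int_1^2\gamma(\theta_1,z)\,dz\le\epsilon\sup_{1\le z\le2}|\partial_\theta\gamma(\theta_1,z)|+\epsilon^2e^{Cm}. \tag{6.6}
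$$

Thus $\gamma(\theta_1,\cdot)$ is nonnegative and has integral at most $\epsilon e^{Cm}$. Its supremum and Lipschitz constant are at most $e^{Cm}$. Integrating near a maximum point shows that the supremum is in fact at most $\sqrt\epsilon\,e^{Cm}\le e^{Cm-\ell}$. The bounds (7.9) in Lemma 5 therefore hold with a constant $C_1$ depending only on $\sigma$.

Choose a rational $\theta_*$ in the interior of $I$, and take $c_1,c_2$ from Lemma 5. Now specify
$$
\theta_1=\theta_*+e^{-c_1\ell/m},\qquad\epsilon=\tfrac18N^{-1/2}e^{c_2\ell/m^2}.
$$
Then $\epsilon\le e^{-2\ell}$. If $c$ in (3.6) is small enough, $\theta_1$ and $\theta_2$ lie in $I$, Lemma 5 applies, and $\epsilon e^{Cm}\le e^{-c_2\ell/m^2}$. By (6.6),
$$
\varrho\le2\epsilon e^{-c_2\ell/m^2}=\tfrac14N^{-1/2}.
$$
This bound also holds when $\varrho=0$.

Hence some $\pi$ satisfies $\chi^2(p_{\theta_1,\pi},p_2)\le1/(4N)$. The $N$-fold products have $\chi^2$ divergence at most $e^{1/4}-1$, so their total variation distance is at most $1/2$. Under at least one of them, any estimator errs by $\epsilon/2$ or more with probability at least $1/4$. Each product is an average over $z_1,\dots,z_N$, so the same bound holds for the supremum in the theorem. Finally, $\epsilon/2\ge N^{-1/2+c/m^2}$ when $c$ is small enough. ∎

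*Proof of Theorem 5.* Put $\bar Q(\eta,\tau)=N^{-1}\sum_iQ_{\tau^2}(Y_i,\eta)$. Use the notation of Lemma 4 with $g=f_i$. Then
$$
Q(x+\zeta,\eta)=\frac1{d|\mathcal J|}\sum_{j\in\mathcal J}\{\zeta_j-e(t_j)\}^T\{\zeta_j-e(t_j)\}. \tag{6.7}
$$
For $\zeta_j=\varepsilon_{ij}+\mathrm i\tau\xi'_j$, we have $\mathrm E\zeta_j^T\zeta_j=d(\sigma^2-\tau^2)$. By independence and (7.7), expression (6.7) equals $\sigma^2-\tau^2+o(1)$ in $L^2$. The argument for (6.1) now shows that $(U,\bar Q)$ differs from $(J_n(\theta_0-\eta),\sigma^2-\tau^2)$ by $o_P(1)$ in $C^1(\Theta^+\times\mathcal T)$.

Next take $\eta=\theta_0$ and noise as in Lemma 4(b). By (7.8), all terms in (6.7) are $o(m^{-1/2})$ in $L^2$, except possibly
$$
\frac1{d|\mathcal J|}\sum_{j\in\mathcal J}\Big\{\zeta_j^T\zeta_j-2\sum_k\kappa_{k0}(t_j)\zeta_j^T\zeta_k\Big\}.
$$
The variables $\zeta_j^T\zeta_k$, $j\le k$, are orthogonal and have bounded second moments. By (7.2), this expression is $O(m^{-1/2})$ in $L^2$. Also $Q(x,\theta_0)=O(n^{-4})$. Lemma 3 and independence over $i$ give $\bar Q(\theta_0,\sigma)=O_P(n^{-1/2})$.

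Apply the contraction argument of Theorem 1 in the variables $(\eta,\tau^2)$. With probability tending to one, $(U,\bar Q)$ has a unique zero, and this zero is within $O_P(n^{-1/2})$ of $(\theta_0,\sigma)$. The proofs of Theorems 1 to 3 already allow such a $\hat\sigma$. ∎

## 7 Appendix

Lemmas 1 to 4 control interpolation and noise, and in them $m$ is taken sufficiently large. Lemma 5 is the analytic estimate behind the lower bound.

**Lemma 1.** *With constants independent of $K$ and $l<K$,*
$$
\int\beta_0=1,\qquad\int|\beta_l|\lesssim\log m,\qquad\int|u\beta_0(u)|\,du\lesssim\sqrt m. \tag{7.1}
$$
*Uniformly for $t\in[a,1-a]$,*
$$
\begin{aligned}
&\sum_j|\kappa_{jl}(t)|\lesssim\log m,&&\Big(\sum_j\kappa_{jl}(t)^2\Big)^{1/2}\lesssim m^{-2/5}\log m,\\
&\sum_j|L_{jl}(t)|\lesssim m^{-1/5}\log m,&&\Big(\sum_jL_{jl}(t)^2\Big)^{1/2}\lesssim m^{-3/5}\log m.
\end{aligned} \tag{7.2}
$$
*If $f$ satisfies (2.2) and $x_j=f(t_j)$, then*
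$$
\sup_{t\in[a,1-a]}\|v(t;x,\theta_0)-f(t)\|\lesssim n^{-2}. \tag{7.3}
$$

*Proof.* Put $\omega(z)=\prod_{|k|\le r}(z-k)$ and let $0<|u|<1/2$. Hermite's interpolation formula, which follows from the residue theorem, states that
$$
\beta_{kl}(u)=\operatorname*{Res}_{z=k}\frac{\omega(u)^K(z-k)^l}{\omega(z)^K(u-z)}, \tag{7.4}
$$
$$
g(u)-\sum_{k,l}\beta_{kl}(u)\frac{g^{(l)}(k)}{l!}=\frac1{2\pi\mathrm i}\oint\frac{\omega(u)^Kg(z)}{\omega(z)^K(z-u)}\,dz. \tag{7.5}
$$
The contour surrounds $u$ and the nodes, and $g$ is holomorphic on and inside it.

The function $|\omega|$ is even on $\mathbb R$. On $(0,1)$ its logarithm is concave, with derivative $1/(r+1/2)>0$ at $1/2$. Hence $|\omega(u)|\le|\omega(1/2)|$. Since $|\omega(s+1)/\omega(s)|=|r+s+1|/|r-s|$, we also have
$$
\Big|\frac{\omega(j+1/2)}{\omega(1/2)}\Big|\ge\prod_{k=1}^j\Big(1+\frac{2k}r\Big)\ge1+\frac{j^2}r,\qquad0\le j\le r.
$$
Let $s=k\pm1/2$ and $z=s+\mathrm iy$. Keeping only the contributions of the two nodes nearest to $s$ gives
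$$
|\omega(z)/\omega(s)|^2\ge(1+4y^2)(1+4y^2/9).
$$
As $|z-k|^2=(1+4y^2)/4$ and $l<K$, it follows that
$$
\frac{|\omega(u)|^K|z-k|^l}{|\omega(z)|^K}\lesssim\frac1{(1+k^2/r)(1+y^2)}.
$$

Evaluate (7.4) by integrating along the lines $\operatorname{Re}z=k\pm1/2$. For $k=0$, the additional pole at $u$ contributes at most one in modulus. The singularity $1/|u-s-\mathrm iy|$ is locally integrable in $(u,y)$, so
$$
\int_{-1/2}^{1/2}|\beta_{kl}(u)|\,du\lesssim\frac1{(1+|k|)(1+k^2/r)}.
$$
Summation over $k$ proves the inequalities in (7.1). The equality follows from $\sum_k\beta_{k0}=1$.

For any integrable $\beta$,
$$
\sum_j\int_{t-h}^{t+h}|\beta(m(s-t_j))|\,ds\le(2h+2/m)\int|\beta|. \tag{7.6}
$$
Both kernels are supported on $[-h,h]$, with $|\kappa_h|\lesssim1/h$ and $|L_h|\le1$. This proves the left column of (7.2). Moreover $|\kappa_{jl}|\lesssim(mh)^{-1}\log m$ and $|L_{jl}|\lesssim m^{-1}\log m$, which gives the right column.

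Finally, apply (7.5) on $|z|=3r+1$ to $f(t_j+z/m)$ and to $f'(t_j+z/m)$. Both are holomorphic and bounded on that disc, by the choice of $\rho$. On the circle, $|\omega(u)/\omega(z)|\le2^{-(2r+1)}$. Therefore
$$
\|Hf-f\|+\|H(f')-f'\|\lesssim2^{-\rho Km}\le n^{-2}
$$
almost everywhere on $[a-h,1-a+h]$, where all the required nodes are available. Since $v=\kappa_h*Hf+L_h*H(f')$, we obtain (7.3). ∎

The sampling condition enters through the next lemma.

**Lemma 2.** *Fix $V>0$. There is $c>0$ such that, for $x\in\mathbb C^d$ and complex $\|\eta\|\le V$, the solution starting at $x$ is holomorphic for $|t|\le c(1+\|x\|)^{1-\nu}$ and has norm at most $1+2\|x\|$ there.*

*Let $\mu_l$ be the supremum of $\|T_l(x+\zeta,\eta)\|_{4\nu}$ over $\|x\|,\|\eta\|\le V$ and centered Gaussian vectors $\zeta$ in $\mathbb C^d=\mathbb R^{2d}$ with $\|\zeta\|_2\le V$. If $C_0$ in (3.1) is large enough, then*
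$$
\sum_{l=1}^Kl\,m^{-l}\mu_l\lesssim m^{-1}.
$$

*Proof.* On the complex ball of radius $1+\|x\|$ about $x$, we have $\|F(\cdot,\eta)\|\lesssim(1+\|x\|)^\nu$. Picard iteration gives the first assertion. Cauchy's estimate then yields
$$
\|T_l(x,\eta)\|\le2c^{-l}(1+\|x\|)^{(\nu-1)l+1}.
$$
Gaussian vectors satisfy $\|\zeta\|_q\le\sqrt q\,\|\zeta\|_2$ for $q\ge2$. Hence $\mu_l\le(C'l^{(\nu-1)/2})^l$ for $l\ge1$, with $C'$ independent of $C_0$.

By (2.5) and (3.1),
$$
K\le1+C\,C_0^{-(\nu+1)/(\nu-1)}m^{2/(\nu-1)}.
$$
For large $C_0$ and $m$, this gives $C'K^{(\nu-1)/2}\le m/2$. Thus $m^{-l}\mu_l\le C'l^{(\nu-1)/2}2^{1-l}/m$ for $l\le K$, and the result follows by summation. ∎

**Lemma 3.** *Let $P$ be a polynomial and let $\xi,\xi'$ be independent standard normal vectors. For complex $y$ and $\tau$, we have $P_{\tau^2}(y)=\mathrm EP(y+\mathrm i\tau\xi')$. For real $x$ and $s>0$,*
$$
\mathrm EP_s(x+\sqrt s\,\xi)=P(x),\qquad
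\|P_s(x+\sqrt s\,\xi)\|_2=\big\|P\big(x+\sqrt{s/2}\,(\xi+\mathrm i\xi')\big)\big\|_2.
$$

*Proof.* The first identity follows from Taylor's formula and the Gaussian moments. For the others, expand $P$ in monomials $(y-x)^\alpha$. The corrected monomial, evaluated at $x+\sqrt s\,\xi$, is $s^{|\alpha|/2}\mathrm{He}_\alpha(\xi)$, where $\mathrm{He}_\alpha$ is a product of monic orthogonal Hermite polynomials. These variables are orthogonal with squared norms $s^{|\alpha|}\alpha!$. The same holds for the monomials in $\sqrt{s/2}\,(\xi+\mathrm i\xi')$. ∎

Lemma 3 reduces the study of the corrected estimating function to that of $G$ under complex noise.

**Lemma 4.** *Fix a sufficiently large $V$ and assume (3.1), with $C_0$ as in Lemma 2. Let $g:[0,1]\to\mathbb C^d$ satisfy $\|g\|_{C^2}\le V$, and put $x_j=g(t_j)$. Let $\zeta_1,\dots,\zeta_m$ be independent centered Gaussian vectors in $\mathbb C^d$ with $\|\zeta_j\|_2\le V$.*

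*(a) Uniformly over complex $\|\eta\|\le V$,*
$$
\|G(x+\zeta,\eta)-\mathcal G(g,\eta)\|_2\lesssim m^{-1/5}\log m.
$$

*(b) If $g=f_i$ and $\zeta=\sqrt{s/2}\,(\xi+\mathrm i\xi')$, then $\|G(x,\theta_0)\|\lesssim n^{-2}$ and*
$$
\Big\|G(x+\zeta,\theta_0)-\frac1m\sum_jA_i(t_j)^T\zeta_j\Big\|_2\lesssim m^{-3/5}\log m.
$$

*Proof.* All bounds are uniform in $t\in[a,1-a]$. Put
$$
\lambda(t)=\Lambda(t,g(t)),\qquad\hat\lambda(t)=\Lambda(t,\bar x(t)+\bar\zeta(t)),\qquad e(t)=v(t;x+\zeta,\eta)-g(t),
$$
where the bar denotes the smoother of Section 2. That smoother and its derivative have bias $O(h+(mh)^{-1})$ and standard deviation $O((mh^3)^{-1/2})$. Both are $O(m^{-1/5})$. Since $\Lambda$ is polynomial and the noise is Gaussian,
$$
\|\hat\lambda(t)-\lambda(t)\|_4+\|\hat\lambda'(t)-\lambda'(t)\|_4\lesssim m^{-1/5}.
$$

(a) We have $\sum_j\beta_0(m(s-t_j))=1$ for $|s-t|\le h$. Applying (7.6) to $u\beta_0(u)$ therefore gives
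$$
\sum_j\kappa_{j0}(t)g(t_j)=g(t)+O(h+m^{-1/2}).
$$
By (7.2), $e_1(t)=\sum_j\kappa_{j0}(t)\zeta_j$ has $L^{4\nu}$ norm $O(m^{-2/5}\log m)$. By Lemma 2 and the left column of (7.2), the remaining terms of (2.6) have total $L^{4\nu}$ norm $O(m^{-1/5}\log m)$. Thus
$$
\|e(t)\|_{4\nu}\lesssim m^{-1/5}\log m. \tag{7.7}
$$
Integration by parts gives $G=-\int\{(\hat\lambda')^Tv+\hat\lambda^TF(v,\eta)\}$, and a corresponding expression for $\mathcal G$. Hölder's inequality proves (a).

(b) Take $\eta=\theta_0$ and write $e=e_0+e_1+e_2$. Here $e_0=v(\cdot;x,\theta_0)-f_i$, and
$$
e_2=\sum_{l=1}^{K-1}m^{-l}\sum_j\kappa_{jl}D_{jl}+\sum_{l=1}^{K}l\,m^{1-l}\sum_jL_{j,l-1}D_{jl},
$$
with $D_{jl}=T_l(x_j+\zeta_j,\theta_0)-T_l(x_j,\theta_0)$. Every nonconstant monomial in $\zeta_j$ has mean zero. Hence the $D_{jl}$ are centered, and they are independent over $j$. The Marcinkiewicz–Zygmund inequality gives
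$$
\Big\|\sum_jc_jD_{jl}\Big\|_{4\nu}\lesssim\mu_l\Big(\sum_jc_j^2\Big)^{1/2}
$$
for real weights $c_j$. Lemmas 1 and 2 now yield
$$
\|e_0\|\lesssim n^{-2},\qquad\|e_1\|_{4\nu}\lesssim m^{-2/5}\log m,\qquad\|e_2\|_{4\nu}\lesssim m^{-3/5}\log m. \tag{7.8}
$$

Since $f_i$ solves the ODE,
$$
G(x+\zeta,\theta_0)=-\int\Big[(\hat\lambda')^Te+\hat\lambda^T\{F(f_i+e,\theta_0)-F(f_i,\theta_0)\}\Big].
$$
For $\zeta=0$ we have $e=e_0$, which proves the first claim. In general, replacing $\hat\lambda$ by $\lambda$ costs $O(m^{-3/5}\log m)$ in $L^2$. Linearizing $F$ costs $O(m^{-4/5}\log^2m)$, and replacing $e$ by $e_1$ costs $O(m^{-3/5}\log m)$.

What remains is $\int A_i^Te_1=\sum_j(\int A_i\kappa_{j0})^T\zeta_j$. Extend $A_i$ by zero outside $[0,1]$. By (7.1),
$$
\int A_i\kappa_{j0}=\frac1m\int(\kappa_h*A_i)(t_j+u/m)\beta_0(u)\,du=\frac1m\{A_i(t_j)+O(h+m^{-1/2})\}.
$$
By independence, the error in these coefficients contributes $O(m^{-7/10})$ in $L^2$. ∎

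For the last lemma we use the following consequence of the two-constants theorem (Ransford, 1995, Section 4.3). Let $\Omega$ be an open disc or rectangle, let $E\subset\Omega$ be a nondegenerate closed segment or disc, and let $E'\subset\Omega$ be compact. There is $\alpha\in(0,1)$, depending only on these sets, such that every bounded holomorphic $g$ on $\Omega$ satisfies
$$
\sup_{E'}|g|\le\big(\sup_E|g|\big)^\alpha\big(\sup_\Omega|g|\big)^{1-\alpha}.
$$

**Lemma 5.** *Let $\theta_*\in(0,1)$ be rational and let $C_1>0$. There are $c_1,c_2\in(0,1)$ and $C_2>0$ with the following property. Suppose that $m\ge2$, $\ell\ge C_2m^3\log^2m$ and $\theta_1=\theta_*+e^{-c_1\ell/m}$. Let $\Gamma$ be entire on $\mathbb C^{2m}$, and put*
$$
x(\theta,z)=\big((z+t_j)^{-1},(z+t_j)^{-\theta}\big)_{j\le m},\qquad\gamma(\theta,z)=\Gamma(x(\theta,z)).
$$
*If*
$$
\log|\Gamma(x)|\le C_1(m+\|x\|^2)\ \text{ for all }x,\qquad\sup_{1\le z\le2}|\gamma(\theta_1,z)|\le e^{C_1m-\ell}, \tag{7.9}
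$$
*then $\sup_{1\le z\le2}|\partial_\theta\gamma(\theta_1,z)|\le e^{-c_2\ell/m^2}$.*

*Proof.* Let $q$ be the denominator of $\theta_*$. Constants may depend on $q$ and $C_1$. Those in Steps 1 and 2 are valid for every $\theta_1\in(0,1)$, which allows us to choose $c_1$ in Step 2. The constant $C_2$ is chosen last.

Use principal branches, and write $\gamma(z)=\gamma(\theta_1,z)$. With $x_{j2}$ denoting the second coordinate of the $j$th block, put
$$
P_j(z)=\Big(x_{j2}\frac{\partial\Gamma}{\partial x_{j2}}\Big)(x(\theta_1,z)).
$$
Then
$$
\partial_\theta\gamma(\theta_1,z)=-\sum_jP_j(z)\log(z+t_j). \tag{7.10}
$$
The function $x_{j2}\,\partial\Gamma/\partial x_{j2}$ obeys the first bound in (7.9) with a larger constant. This follows by replacing $x_{j2}$ with $x_{j2}e^\tau$ and applying Cauchy's estimate on $|\tau|\le1$.

We have $\|x(\theta_1,z)\|^2\le m+2\sum_k|z+t_k|^{-2}$. For $y=\operatorname{Im}z>0$, comparison with an integral bounds the sum by $\pi m/y+y^{-2}$. Put $y_0=1/(16m)$ and $\Omega=\{|z-2|<1.9\}$. It follows that
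$$
\log|\gamma(z)|,\ \log|P_j(z)|\le
\begin{cases}
Cm,&z\in\Omega,\\
Cm(1+1/y),&y\ge y_0.
\end{cases} \tag{7.11}
$$

*Step 1: from $[1,2]$ to the singularities.* Let $D$ be the closed disc of radius $1/2$ about $z_0=2+\mathrm i$. The two-constants theorem in $\Omega$ gives $\log|\gamma|\le Cm-c\ell$ on $D$.

The Green function of the half-plane $y>y_0$ with pole $z_0$ is
$$
\mathfrak g(z)=\frac12\log\Big(1+\frac{4(y-y_0)(1-y_0)}{|z-z_0|^2}\Big).
$$
It vanishes on $y=y_0$ and is at most $\log5$ on $\partial D$. Apply the maximum principle for subharmonic functions that are bounded above to the half-plane with $D$ removed. By (7.11), we obtain $\log|\gamma|\le Cm^2-c\ell\,\mathfrak g$ there. In particular, for every $j$,
$$
\log|\gamma(-t_j+\mathrm iy)|\le Cm^2-c\ell/m,\qquad2y_0\le y\le4y_0. \tag{7.12}
$$

*Step 2: around one singularity.* Fix $j$ and write $z=-t_j+e^s/m$, with $s$ in the rectangle
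$$
\Omega'=\{-\log32<\operatorname{Re}s<-\log2,\ \ -1<\operatorname{Im}s<(2q+1)\pi+1\}.
$$
For $k\ne j$, the $k$th block of $x(\theta_1,z)$ continues from the upper half-plane to the whole disc $|z+t_j|<1/(2m)$. On that disc, $|z+t_k|\ge|k-j|/(2m)$. The $j$th block continues as $(me^{-s},m^{\theta_1}e^{-\theta_1s})$.

We obtain a holomorphic map $\tilde x$ on $\Omega'$ with $\|\tilde x\|^2\lesssim m^2$. It agrees with $x(\theta_1,z)$ when $0<\operatorname{Im}s<\pi$. In the variable $s$, the segment in (7.12) does not depend on $m$ or $j$. The two-constants theorem therefore gives $c_1\in(0,1)$ such that
$$
\log|\Gamma(\tilde x(s))|\le Cm^2-2c_1\ell/m \tag{7.13}
$$
for $-\log16\le\operatorname{Re}s\le-\log4$ and $0\le\operatorname{Im}s\le(2q+1)\pi$.

Put $\delta=e^{-c_1\ell/m}$ and $\tau_0=-2\pi\mathrm iq\delta$. For large $C_2$, we have $\theta_1=\theta_*+\delta<1$ and $|\tau_0|\le1/2$. Since $q\theta_*$ is an integer, $\tilde x(s+2\pi\mathrm iq)$ differs from $\tilde x(s)$ only in the coordinate $x_{j2}$, which is multiplied by $e^{\tau_0}$.

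Fix $s$ as in (7.13) with $0<\operatorname{Im}s<\pi$. Let $\chi(\tau)$ be the value of $\Gamma$ when that coordinate of $\tilde x(s)$ is multiplied by $e^\tau$. Then $|\chi|\le e^{Cm^2}$ on $|\tau|\le1$, and $\chi'(0)=P_j(z)$. Both $\chi(0)$ and $\chi(\tau_0)$ obey (7.13). Hence
$$
|P_j(z)|\le\frac{|\chi(\tau_0)-\chi(0)|}{|\tau_0|}+2|\tau_0|e^{Cm^2}\le e^{C'm^2-c_1\ell/m}.
$$
For large $C_2$, this yields
$$
\log|P_j(z)|\le-\frac{c_1\ell}{2m}\qquad\text{if }y_0\le|z+t_j|\le4y_0\text{ and }\operatorname{Im}z>0. \tag{7.14}
$$

*Step 3: back to $[1,2]$.* Write $z+t_j-\mathrm iy_0=ue^{\mathrm i\varphi}$ with $u>0$. Put $\alpha=1/(30\log m)$ and $\mu=\pi/(\pi-2\alpha)$. On the truncated sector $\{u>y_0,\ \alpha<\varphi<\pi-\alpha\}$, consider the bounded harmonic function
$$
Cm+\frac{Cm\sin\varphi}{u\sin^2\alpha}-\frac{c_1\ell}{2m}\Big(\frac{y_0}u\Big)^\mu\sin\{\mu(\varphi-\alpha)\}.
$$
It dominates $\log|P_j|$ on the two rays by (7.11). On the arc $u=y_0$ we have $y_0\le|z+t_j|\le2y_0$, so it dominates $\log|P_j|$ there by (7.14). Since $\log|P_j|$ is subharmonic and bounded above, the domination holds throughout the sector.

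On $D$, we have $1\le u\le4$ and $0.1\le\varphi\le\pi/2$, while $\alpha<0.05$. Also $\mu-1\le\alpha$, so $y_0^\mu\ge c/m$. Consequently
$$
\log|P_j|\le Cm\log^2m-c\ell/m^2\qquad\text{on }D.
$$
The two-constants theorem in $\Omega$ transfers this bound to $[1,2]$, with different constants. Substitute it in (7.10). When $C_2$ is large, the term $Cm\log^2m$ and the factor $m\log3$ from the sum are absorbed by $c\ell/m^2$, which proves the lemma. ∎
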